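# Limits of Entry with Three-Tier Spectrum Access and Many Spectrum Monitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Citizens Broadband Radio Service, firms buy reports of spectrum availability from Environmental Sensing Capability operators (ESCs). Ghosh and Berry observed that the unlicensed firms in such a market cannot outnumber the ESCs. We determine how many unlicensed firms can enter when each ESC charges at least $\varepsilon$ and the ESCs are otherwise chosen as favorably as possible. We use their model of identical users, linear congestion and price competition, with any number of firms and with pure strategies on the equilibrium path.

If worse ESCs are degraded versions of better ones, as they assume, the answer is at most $\log_{7+4\sqrt3}(1/\varepsilon)+O(1)$. When there are enough users to saturate the unlicensed band, we determine it to within one firm. For unrestricted sensing errors the answer is $\sqrt{R/\varepsilon}+O(1)$, with an explicit $R$, and independent errors achieve this. We also find the exact order for nearly degraded ESCs and for a model of spatially correlated errors. The upper bounds allow any number of license holders, and the matching constructions use none. A further construction has order $\varepsilon^{-1/2}$ unlicensed firms entering beside one license holder.

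## I. Introduction

The Citizens Broadband Radio Service (CBRS) lets commercial firms transmit in the 3.5 GHz band while its incumbents are silent. A *spectrum access firm* (SA) learns when it may transmit from an *Environmental Sensing Capability operator* (ESC). An SA in the Priority Access (PA) tier holds a licensed part of the band. An SA in the General Authorized Access (GAA) tier has only the unlicensed part, which it shares with everyone else.

The GAA tier is meant to encourage entry. However, firms that sell the same service on a shared band compete the price down to zero [5], [6]. Ghosh and Berry [1], building on [2], showed that SAs can avoid a price war by buying different information. They analyze two SAs and two ESCs. For larger markets they note that the number of GAA entrants is at most the number of ESCs. They assume that the worse ESC reports a free band only when the better one does, and they set independent errors aside as less tractable.

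This leaves several questions. Can the bound in [1] be attained in a large market, and at what fees? Does the relation between the ESCs' errors matter? Which errors support the most firms?

We study these questions in the model of [1], extended to any number of SAs and ESCs. The closest work on spectrum is [1], [2] and the related studies of measurement markets [3] and of entry and investment in CBRS [4]. We know of no earlier tight bounds on entry in terms of the sensing fee.

Our analysis also draws on the economics of product differentiation. With degraded ESCs and no PA tier, demand is that of a vertically differentiated market. Gabszewicz and Thisse [7] and Shaked and Sutton [8] showed that such a market may support only boundedly many firms even without entry costs. We use their method of comparing adjacent firms, which already yields a logarithmic bound with a smaller base. The number $2+\sqrt3$ that appears below is a root of the price recurrence for equally spaced qualities, the case studied in [7]. For general ESCs, demand has the Gram matrix form of hedonic linear models [9], [10], with a cap on the total mass of users.

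We first consider degraded ESCs (Section III). Each additional GAA entrant lowers our bound on the sustainable fee by a factor $7+4\sqrt3\approx13.9$, however the qualities are spaced and however many PA firms are present. If the users can saturate the unlicensed band, a construction matches the bound to within one firm.

We next allow arbitrary errors (Section IV). The maximum is then of order $\varepsilon^{-1/2}$, as on Salop's circle [11]. We find the exact constant and show that independent errors are optimal up to a bounded number of firms. Thus the two error models mentioned in [1] lead to exponentially different numbers of entrants.

We then treat two intermediate cases: ESCs that are nearly degraded (Section V), and ESCs whose errors come from a randomly placed interferer (Section VI). Finally, we show that suitable independent ESCs sustain order $\varepsilon^{-1/2}$ entrants beside an active license holder (Section VII). Section VIII evaluates the bounds, and the Appendix contains all proofs.

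## II. System Model

The unlicensed band has bandwidth $U>0$, written $W-L$ in [1]. There is a mass $\Lambda>0$ of identical non-atomic users, who value service at $v>0$. These three parameters are fixed throughout.

### A. SAs

There are finitely many potential SAs. A PA firm $i$ has its own licensed bandwidth $L_i>0$ and places an exogenous fraction $\alpha_i\in[0,1]$ of its traffic on the unlicensed band. A GAA firm has $\alpha_i=1$. An SA that charges $p_i\ge0$ and serves a mass $\lambda_i$ has revenue $p_i\lambda_i$. Its payoff is this revenue less the fee of its ESC. An SA that stays out gets zero.

### B. ESCs

No ESC misses an incumbent. An ESC is therefore described by the event that it reports the band free. The probability of this event, assumed positive, is the ESC's *quality*.

A *menu* is a finite family of ESCs on one probability space, with exogenous fees of at least $\varepsilon>0$. The menu is *degraded* if its events are totally ordered by inclusion, as in [1]. We write $E_i$ and $q_i$ for the event and the quality chosen by SA $i$.

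### C. User's Subscription Model

Averaging over availability and band assignment as in [1], a subscriber of SA $i$ receives

$$u_i=q_iv-(M\lambda)_i-p_i,\qquad M_{ik}=\frac{\alpha_i\alpha_k\Pr(E_i\cap E_k)}{U}+\mathbf 1_{\{i=k\}}\frac{q_i(1-\alpha_i)^2}{L_i}.$$

The last term is absent for a GAA firm. The matrix $M$ is positive semidefinite, since

$$z^\top Mz=\frac1U\,\mathbb E\Big(\sum_i\alpha_iz_i\mathbf 1_{E_i}\Big)^2+\sum_{i\text{ in PA}}\frac{q_i(1-\alpha_i)^2z_i^2}{L_i}.\tag{1}$$

A vector $\lambda\ge0$ with $\sum_i\lambda_i\le\Lambda$ is a *Wardrop equilibrium* if there is a user surplus $s\ge0$ such that:

- $u_i\le s$ for every $i$, with equality when $\lambda_i>0$;
- $s=0$ when $\sum_i\lambda_i<\Lambda$.

These are the optimality conditions for maximizing the concave function

$$\Phi_p(\lambda)=\sum_i(q_iv-p_i)\lambda_i-\tfrac12\lambda^\top M\lambda$$

over the same set of vectors. A load of $vU$ removes all value from the unlicensed band, so we say that the users can *saturate* it if $\Lambda\ge vU$.

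### D. Multi-Stage Market Equilibrium

The game has three stages.

1. Each SA chooses one ESC or stays out.
2. The entrants observe these choices and set prices.
3. The users form a Wardrop equilibrium.

A *market equilibrium* is a subgame perfect equilibrium in which the ESC choices and the prices on the equilibrium path are pure. Prices may be randomized after a first-stage deviation. Every entrant in a market equilibrium has $p_i\lambda_i\ge\varepsilon$.

**Definition 1.** For a class $\mathcal C$ of menus, $N_{\mathcal C}(\varepsilon)$ is the largest number of GAA entrants in a market equilibrium. The maximum is over menus in $\mathcal C$ with fees at least $\varepsilon$, over all sets of potential SAs with any $(\alpha_i,L_i)$, and over all market equilibria.

GAA entrants use distinct ESCs, so this is also the largest number of ESCs that can sell to the GAA tier. Our constructions remain equilibria when any number of further GAA firms could enter. Asymptotic notation refers to $\varepsilon\to0$, and its constants may depend on $v,\Lambda,U$.

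## III. The ESCs Are Degraded

We begin with the information structure of [1]. Let $N_{\rm deg}$ refer to degraded menus, and put $\gamma=7+4\sqrt3$.

**Theorem 1.** *Let $n\ge2$.*

*(a) If $n$ GAA firms enter in a market equilibrium with a degraded menu, then $\varepsilon\le Uv^2\gamma^{2-n}/12$.*

*(b) If $\Lambda\ge vU$ and $\varepsilon\le Uv^2\gamma^{2-n}/141$, then some degraded menu of $n$ ESCs, each with fee $\varepsilon$, supports $n$ GAA entrants in a market without PA firms.*

*Consequently, if $\Lambda\ge vU$ and $\varepsilon\le Uv^2/12$, then*

$$n^*-1\le N_{\rm deg}(\varepsilon)\le n^*,\qquad n^*=2+\Big\lfloor\log_\gamma\frac{Uv^2}{12\varepsilon}\Big\rfloor .$$

Thus, when $\Lambda\ge vU$, the bound in [1] is attained for every number of ESCs, but only at exponentially small fees. No choice of $L_i$ or $\alpha_i$ avoids this.

Intuitively, an SA with a better ESC gains access at exactly the times when the band is least congested. It can therefore charge a multiple of the price of the SA below it, and these multiples compound along the ladder. The construction in (b) spaces the qualities unevenly, with gaps that shrink toward the bottom.

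## IV. The ESCs Make Arbitrary Errors

Now let $N_{\rm all}$ refer to all menus. Define

$$q^*=\min\Big\{\frac12,\frac{vU}{\Lambda}\Big\},\qquad R=\frac{\Lambda^2q^*(1-q^*)}{U}.$$

**Theorem 2.** *(a) $N_{\rm all}(\varepsilon)\le1+\sqrt{R/\varepsilon}$.*

*(b) Consider $n\ge2$ independent ESCs of quality $q^*$ and fee $\varepsilon$, and no PA firms. There is a market equilibrium with $n$ GAA entrants if*

$$n\le\sqrt{R/\varepsilon}+1-2/q^*.$$

*If $\Lambda<2vU$ and $n\ge3\Lambda/(2vU-\Lambda)$, it suffices that $n\le\sqrt{R/\varepsilon}$.*

*Consequently, $N_{\rm all}(\varepsilon)=\sqrt{R/\varepsilon}+O(1)$.*

When $\Lambda<2vU$ and $\varepsilon$ is small, no pattern of correlation improves on independent errors by more than one firm.

With independent errors no SA dominates another. Each keeps a share and a price of order $1/n$. The upper bound holds because an SA's price is limited by how far its availability differs from the average availability of its rivals.

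## V. The ESCs Are Nearly Degraded

Since these two answers are so far apart, we ask how exactly the degradation assumption must hold. Call a menu *$\delta$-degraded* if any two of its events satisfy

$$\min\{\Pr(E\setminus F),\Pr(F\setminus E)\}\le\delta .$$

In words, the probability that the worse ESC reports a free band while the better one does not is at most $\delta$. The case $\delta=0$ is that of Section III, and every menu is $\frac12$-degraded. Let $N_\delta$ refer to this class.

**Theorem 3.** *For $0\le\delta\le\frac12$ and $\varepsilon\le v\Lambda$,*

$$N_\delta(\varepsilon)\le6\Lambda\sqrt{\frac{\delta}{U\varepsilon}}+\log_{3/2}\frac{2v\Lambda}{\varepsilon}+4 .$$

*If $\Lambda<vU$, the logarithm may be replaced by $2\Lambda/(vU-\Lambda)$. These bounds have the right order, uniformly in $\delta$:*

$$N_\delta(\varepsilon)=\begin{cases}\Theta\big(\log(1/\varepsilon)+\sqrt{\delta/\varepsilon}\big),&\Lambda\ge vU,\\[2pt] \Theta\big(1+\sqrt{\delta/\varepsilon}\big),&\Lambda<vU.\end{cases}$$

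For $\Lambda\ge vU$, the logarithmic law therefore survives precisely when $\delta=O(\varepsilon\log^2(1/\varepsilon))$. The square-root term is achieved by independent ESCs of quality $1-\delta$, so it does not require poor sensing. For $\delta=0$ and $\Lambda<vU$ we recover the finiteness property of [7], [8], now with PA firms present.

## VI. The ESCs Make Spatially Correlated Errors

Nearby sensors tend to raise false alarms together. To model this, let the possible sensor sites be the points of the torus $\mathbb R^d/\mathbb Z^d$. An interferer appears at a uniformly random point $Z$. It has an independent random range $\varrho$, with a density supported in $[r_0,\frac14]$ for some $r_0>0$.

The ESC at site $x$ reports a free band on the event

$$E_x=\{\operatorname{dist}(x,Z)>\varrho\}.$$

A menu is now any finite set of sites. Let $N_{\rm sp}$ refer to this class.

**Theorem 4.** *For every fixed $d\ge1$ and every fixed range distribution as above,*

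$$N_{\rm sp}(\varepsilon)=\Theta\big(\varepsilon^{-d/(2d+1)}\big).$$

*A regular grid of sites attains this order in a market without PA firms.*

Sensors along a closed coastline ($d=1$) thus support order $\varepsilon^{-1/3}$ firms, and sensors over an area ($d=2$) support order $\varepsilon^{-2/5}$. Among $n$ SAs, two small ones must use sites within distance of order $n^{-1/d}$, and this limits their prices. The main step in the converse is to show that, on a grid, no combination of rivals imitates an SA much better than its nearest neighbor does.

## VII. First Stage Decision with a License Holder

The preceding constructions have no PA firm. A license holder can congest the unlicensed band at little cost to its own users. It can also move to a rival's ESC in order to eliminate that rival. For degraded ESCs, [1] finds a monopoly when $0<\alpha<\frac12$ and $U/L$ is very small. The next result includes those parameters.

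**Theorem 5.** *Suppose there is one PA firm, with any fixed $L>0$ and $\alpha\in[0,1)$. There are $q\in(0,1)$ and $c>0$ with the following property. For all sufficiently small $\varepsilon$, some menu of independent ESCs of quality $q$, with fees in $\{\varepsilon,2\varepsilon\}$, has a market equilibrium in which the PA firm and at least $c\,\varepsilon^{-1/2}$ GAA firms enter.*

The order is optimal by Theorem 2. A PA firm with $\alpha=1$ is indistinguishable from a GAA firm, so Theorem 2 covers that case. The proof takes $q$ to be a small constant, so that a GAA firm meets the license holder's traffic during only a small part of its transmissions.

## VIII. Numerical Evaluation

We take $v=10$ and a total bandwidth of 150, as in [1]. We leave $U=80$ unlicensed and set $\Lambda=800$. Theorems 1 and 2 give the following ranges.

| Fee $\varepsilon$ | $N_{\rm deg}(\varepsilon)$ | $N_{\rm all}(\varepsilon)$ |
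|---|---|---|
| 5 | 2 or 3 | 20 or 21 |
| 0.5 | 3 or 4 | 63 or 64 |
| 0.05 | 4 or 5 | 200 or 201 |
| 0.005 | 5 or 6 | 632 or 633 |

The fee $0.5$ is the smaller of the two used in [1]. At that fee no degraded menu supports five GAA firms, whereas independent ESCs support 63.

## IX. Conclusion

We determined how far the number of unlicensed competitors can be raised by adding spectrum monitors. The answer depends on how the monitors' errors are related, and under the degradation assumption of [1] it is at most logarithmic in $1/\varepsilon$.

Our results concern the most favorable menu, and they count firms rather than welfare. Strategic ESC fees, nonlinear congestion and randomized prices on the equilibrium path are not covered.

## Appendix

### A. Proof of Theorem 1

We first prove two lemmas that are used throughout. The first does not require the Wardrop equilibrium to be unique or demand to be differentiable.

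**Lemma 1.** *Consider a pure price equilibrium with $p_i\lambda_i>0$. Let $z$ be supported on SAs with positive load, with $z_i=1$ and $\sum_kz_k=0$. Then $p_i\le\lambda_i\,z^\top Mz$.*

*Proof.* Let SA $i$ lower its price by $t$. Write $V(t)$ for the resulting maximum of $\Phi$, and $\lambda_i(t)$ for the load that the users then give SA $i$. The function $V$ is a maximum of affine functions, so it is convex, and $\lambda_i(t)$ is a subgradient at $t$. Equilibrium requires $\lambda_i(t)\le p_i\lambda_i/(p_i-t)$ for $0\le t<p_i$. Integrating,

$$V(t)-V(0)\le\lambda_it+\frac{\lambda_it^2}{2p_i}+O(t^3).$$

Now fix $h>z^\top Mz$. For small $t>0$ the vector $\lambda+(t/h)z$ is feasible. The derivative of $\Phi_p$ at $\lambda$ along $z$ is $\sum_ku_kz_k=s\sum_kz_k=0$. Hence

$$V(t)-V(0)\ge t\Big(\lambda_i+\frac th\Big)-\frac{t^2}{2h^2}z^\top Mz\ge\lambda_it+\frac{t^2}{2h}.$$

Letting $t\to0$ gives $p_i\le\lambda_ih$, and we let $h$ decrease to $z^\top Mz$. ∎

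For two GAA entrants $i\ne k$, take $z_k=-1$ and all other coordinates besides $z_i$ equal to zero. By (1),

$$p_i\le\lambda_i\Pr(E_i\triangle E_k)/U.\tag{2}$$

**Lemma 2.** *Suppose the indicators of the menu's events are linearly independent in $L^2$, and every PA firm has $\alpha_i<1$.*

*(i) Every pricing subgame has an equilibrium, possibly mixed, in which each GAA firm that shares its ESC with another GAA firm has zero revenue.*

*(ii) Suppose also that there is no PA firm and that all fees equal $\varepsilon$. If placing one GAA firm on each ESC admits a pure price equilibrium with all revenues at least $\varepsilon$, then this is the outcome of a market equilibrium.*

*Proof.* (i) Let GAA firms that share an ESC charge zero. None of them can attract users at a positive price. Since $\Phi$ depends only on the total load of each such group, merge each group into one coordinate. By (1), the resulting matrix is positive definite. The loads of the remaining SAs are therefore unique and continuous in their prices.

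A price of $v$ or more attracts nobody, so these prices can be restricted to $[0,v]$. By Glicksberg's theorem [12], a finite-player game with compact metric strategy sets and continuous payoffs has a mixed equilibrium.

(ii) Use the equilibria of (i) off the path. A firm that switches ESC, or newly enters, shares an ESC and earns no revenue. Leaving the market is not an improvement. ∎

We will also use $x^*=2+\sqrt3$ and the identity

$$F(x):=\frac{x(2x-1)}{x-2}=\gamma+\frac{2(x-x^*)^2}{x-2}\ge\gamma\qquad(x>2).\tag{3}$$

**Part (a).** By (2), the GAA entrants have distinct qualities $q_1<\dots<q_n$. Put $E_0=\emptyset$, $q_0=0$ and $g_i=q_i-q_{i-1}$. Let $X=\sum_k\alpha_k\lambda_k\mathbf 1_{E_k}$ be the unlicensed load, including that of the PA firms. Let $\theta_i$ be the average of $v-X/U$ on $E_i\setminus E_{i-1}$, and set $\theta_{n+1}=v$.

The equations $u_i=s$ give

$$g_1\theta_1=p_1+s>0,\qquad g_i\theta_i=p_i-p_{i-1}\quad(2\le i\le n).$$

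The menu is a chain, so any SA that transmits on part of $E_{i+1}\setminus E_i$ transmits throughout $E_i\setminus E_{i-1}$. SA $i$ transmits on the second set and not on the first. Together with $X\ge\lambda_n$ on $E_n$, this gives

$$\theta_{i+1}-\theta_i\ge\lambda_i/U\qquad(1\le i\le n).\tag{4}$$

In particular, all $\theta_i$ are positive.

For $1<i<n$, apply Lemma 1 with

$$(z_{i-1},z_i,z_{i+1})=\Big(-\frac{g_{i+1}}{g_i+g_{i+1}},\ 1,\ -\frac{g_i}{g_i+g_{i+1}}\Big).$$

Here $Uz^\top Mz=g_ig_{i+1}/(g_i+g_{i+1})$. Using (2) for the two end firms, we obtain

$$\frac{\lambda_i}U\ge\frac{p_i}{g_i}+\frac{p_i}{g_{i+1}}\quad(1<i<n),\qquad\frac{\lambda_1}U\ge\frac{p_1}{g_2},\qquad\frac{\lambda_n}U\ge\frac{p_n}{g_n}.\tag{5}$$

Define $x_i=p_{i+1}/p_i$ for $i<n$. For $i\ge2$, define

$$a_i=\theta_i+\frac{p_i}{g_i}=\frac{2p_i-p_{i-1}}{g_i}>0.$$

For $1<i<n$, (4) and (5) give

$$a_i\le\theta_{i+1}-\frac{p_i}{g_{i+1}}=\frac{p_{i+1}-2p_i}{g_{i+1}}.$$

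Hence $x_i>2$, and

$$p_{i+1}a_{i+1}\ge F(x_i)\,p_ia_i\ge\gamma\,p_ia_i .$$

At the top, (4) and (5) give $a_n\le v$. Also $0\le u_n\le q_nv-q_n\lambda_n/U-p_n\le v-2p_n$, where we used (5) and $g_n\le q_n$. Therefore $p_2a_2\le\gamma^{2-n}v^2/2$.

At the bottom, $p_1/g_2\le\lambda_1/U<\theta_2=(p_2-p_1)/g_2$, so $x_1>2$. It follows that

$$\varepsilon\le p_1\lambda_1\le Up_1\theta_2=Up_2a_2\,\frac{x_1-1}{x_1(2x_1-1)}\le\frac{Up_2a_2}{6}.$$

The last step uses $x(2x-1)-6(x-1)=(2x-3)(x-2)\ge0$ for $x\ge2$. This proves (a).

**Part (b).** *Construction.* Set

$$x_1=x^*,\qquad x_{n-k}=x^*+\frac4k\quad(1\le k\le n-2),\qquad r(x)=\frac{x(x-2)}{2x-1}.$$

Starting from a number $G_n>0$ and $p_n=vG_n$, define for $i=n-1,\dots,1$

$$G_i=\frac{G_{i+1}}{r(x_i)},\qquad p_i=\frac{p_{i+1}}{x_i},\qquad g_{i+1}=(x_i-2)G_i=\Big(2-\frac1{x_i}\Big)G_{i+1}.$$

Let $g_1=2G_1$, so that $g_i\le2G_i$ for all $i$. Choose $G_n$ to make $\sum_ig_i=1$. Take $E_i=[0,g_1+\dots+g_i]$ in the unit interval with Lebesgue measure.

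Put $p_0=0$, $\theta_i=(p_i-p_{i-1})/g_i$ and $\theta_{n+1}=v$, and interpret $1/g_{n+1}$ as $0$. The definitions give, for $1\le i\le n$,

$$a_i:=\frac{p_i}{G_i}=\theta_i+\frac{p_i}{g_i}=\theta_{i+1}-\frac{p_i}{g_{i+1}}.$$

Therefore the loads

$$\lambda_i:=U(\theta_{i+1}-\theta_i)=Up_i\Big(\frac1{g_i}+\frac1{g_{i+1}}\Big)\tag{6}$$

are positive. Their sum is $U(v-\theta_1)<\Lambda$, and $u_i=\sum_{k\le i}g_k\theta_k-p_i=0$. They thus form the Wardrop equilibrium, with $s=0$.

*No price deviation is profitable.* Suppose SA $i$ charges $p_i'$, and the resulting loads $\lambda'$ have $\lambda_i'>0$. Write $\theta_k'=v-\sum_{l\ge k}\lambda'_l/U$. The users of SA $i$ weakly prefer it to SA $i-1$, or to no service if $i=1$. Hence $\theta'_i\ge(p_i'-p_{i-1})/g_i$. If $i<n$, comparison with SA $i+1$ gives $\theta'_{i+1}\le(p_{i+1}-p_i')/g_{i+1}$. By (6),

$$\lambda_i'=U(\theta'_{i+1}-\theta'_i)\le\lambda_i(2-p_i'/p_i).$$

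So $p_i'\lambda_i'\le p_i\lambda_i$.

*Revenues.* We have $r(x^*)=1$ and $r(x)=\frac x2-\frac34-\frac{3}{4(2x-1)}$, so $r'>\frac12$. Thus $r(x_{n-k})\ge(k+2)/k$ for $1\le k\le n-2$, which gives

$$G_{n-k}\le\frac{2G_n}{(k+1)(k+2)}\quad(0\le k\le n-2).$$

Since $G_1=G_2$,

$$1=\sum_ig_i\le2\sum_iG_i\le2G_n\Big(2-\frac2n+\frac2{n(n-1)}\Big)\le4G_n .$$

Hence $p_na_n=v^2G_n\ge v^2/4$.

Next, $p_{i+1}a_{i+1}=F(x_i)p_ia_i$ for all $i<n$. By (3),

$$\prod_{i=2}^{n-1}\frac{F(x_i)}\gamma\le\exp\Big(\frac{32}{\gamma\sqrt3}\sum_{k\ge1}\frac1{k(k+2)}\Big)=\exp\Big(\frac{24}{12+7\sqrt3}\Big)<e.$$

Therefore $p_2a_2\ge v^2\gamma^{2-n}/(4e)$.

For $i\ge2$, (6) and $g_i\le2G_i$ give $p_i\lambda_i\ge Up_ia_i/2\ge Up_2a_2/2$. For the bottom firm,

$$p_1\lambda_1=Up_1a_1\frac{x^*}{2(x^*-2)}=\frac{Up_2a_2}{6+4\sqrt3}.$$

Since $4e(6+4\sqrt3)<141$, every revenue is at least $\varepsilon$. Lemma 2 completes (b).

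Finally, (a) gives $N_{\rm deg}\le n^*$. Since $141<12\gamma$, (b) applies to $n=n^*-1$ when $n^*\ge3$. When $n^*=2$, use a monopolist with an ESC of quality one, whose revenue is $Uv^2/4$. ∎

### B. Proof of Theorem 2

**Part (a).** The averaging below is in the spirit of Plotkin's bound for codes [13]. Let the GAA entrants be $1,\dots,n$, where we may assume $n\ge2$. With sums over these firms only, put

$$S=\sum_i\lambda_i,\qquad w_i=\frac{\lambda_i}S,\qquad Y=\sum_i\lambda_i\mathbf 1_{E_i}.$$

Apply Lemma 1 with $z_k=-w_k/(1-w_i)$ for the GAA entrants $k\ne i$. This gives

$$\varepsilon\le p_i\lambda_i\le\frac{S^2w_i^2\,\mathbb E(\mathbf 1_{E_i}-Y/S)^2}{U(1-w_i)^2}.$$

Multiply by $U(1-w_i)^2/w_i$ and sum over $i$:

$$\varepsilon U\sum_i\frac{(1-w_i)^2}{w_i}\le S^2\,\mathbb E\sum_iw_i(\mathbf 1_{E_i}-Y/S)^2=\mathbb E[Y(S-Y)].$$

The sum on the left equals $\sum_i1/w_i-2n+1\ge(n-1)^2$. With $y=\mathbb EY$, the right side is at most $y(\Lambda-y)$.

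Finally, $u_i\ge0$ implies $vUq_i\ge\mathbb E[\mathbf 1_{E_i}Y]$. Weighting by $\lambda_i$ and summing gives $vUy\ge\mathbb EY^2\ge y^2$, so $y\le vU$. On $[0,vU]$ the maximum of $y(\Lambda-y)$ is $UR$. Hence $\varepsilon(n-1)^2\le R$.

**Part (b).** We use a lemma on symmetric menus. Write $\mathbf 1$ for the all-ones vector and $J=\mathbf 1\mathbf 1^\top$.

**Lemma 3.** *Let the entrants be $n\ge2$ GAA firms whose ESCs have common quality $q$. Suppose $M$ is invariant under a transitive group of permutations, with row sum $\mu_0$ and smallest eigenvalue $\mu>0$. Then there is a pure price equilibrium in which every revenue is at least $\mu y_0^2$, where*

$$y_0=\min\Big\{\frac\Lambda n,\frac{qv}{\mu_0+q/U}\Big\}\ge\frac{\min\{\Lambda,vU\}}{n+1}.$$

*Proof.* Let $K=M^{-1}-J/(n\mu_0)$. This matrix is positive semidefinite, with $K\mathbf 1=0$ and $MK=I-J/n$. By symmetry its diagonal entries have a common value $\kappa>0$, and so $|K_{ki}|\le\kappa$. Define

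$$y(x)=\min\{\Lambda/n,\ (qv-x)/\mu_0\}.$$

For a price vector $p$ with mean $\bar p$, consider

$$\lambda=y(\bar p)\mathbf 1-Kp.\tag{7}$$

Its total is $ny(\bar p)\le\Lambda$. It gives every user the payoff $qv-\mu_0y(\bar p)-\bar p\ge0$, and this payoff is zero unless the total is $\Lambda$. Thus (7) is the unique Wardrop equilibrium whenever it is nonnegative.

The function $y$ is concave and nonincreasing. We claim that there are $p^*>0$ and $\zeta\in[0,1/(n\mu_0)]$ such that $-n\zeta$ is a supergradient of $y$ at $p^*$ and

$$y(p^*)=(\kappa+\zeta)p^*.$$

Indeed, the pairs $(x,\zeta)$ with $0\le x\le qv$ and $-n\zeta$ a supergradient at $x$ form a connected set. On it, $y(x)-(\kappa+\zeta)x$ is positive at $x=0$ and negative at $x=qv$.

Let all firms charge $p^*$, and let one deviate to $p^*+t$. Formula (7) gives the deviator the load

$$D(t)=y(p^*+t/n)-\kappa t\le(\kappa+\zeta)(p^*-t).$$

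It gives each rival at least $y(p^*+t/n)-\kappa|t|$. For $-p^*\le t\le0$, this is at least $y(p^*)-\kappa p^*\ge0$. For $t\ge0$, it equals $D(t)$. So (7) is valid until $D$ reaches zero, and at higher prices the deviator has no users.

Any positive deviation revenue is therefore at most $(\kappa+\zeta)(p^{*2}-t^2)$, and the common price $p^*$ is an equilibrium. Each revenue equals $y(p^*)^2/(\kappa+\zeta)$, and

$$\kappa+\zeta\le\kappa+\frac1{n\mu_0}=(M^{-1})_{ii}\le\frac1\mu.$$

It remains to show that $y(p^*)\ge y_0$. If $y(p^*)<\Lambda/n$, then $\zeta=1/(n\mu_0)$. Since $(M^{-1})_{ii}\ge1/M_{ii}=U/q$, we get $p^*\le y(p^*)q/U$. Now $qv=\mu_0y(p^*)+p^*$ gives $y(p^*)\ge y_0$. The last inequality in the lemma follows from $\mu_0\le nq/U$. ∎

For independent ESCs of quality $q\in(0,1)$ we have $UM=q^2J+q(1-q)I$. Hence

$$\mu=\frac{q(1-q)}U,\qquad y_0=\min\Big\{\frac\Lambda n,\frac{vU}{2+(n-1)q}\Big\}.\tag{8}$$

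Take $q=q^*$. Then $vU\ge q^*\Lambda$, so $y_0\ge\Lambda/(n-1+2/q^*)$. Every revenue is at least $R/(n-1+2/q^*)^2$.

If $\Lambda<2vU$ and $n\ge3\Lambda/(2vU-\Lambda)$, then $q^*=\frac12$ and $y_0=\Lambda/n$. Every revenue is then at least $R/n^2$. Lemma 2 gives both claims in (b). ∎

### C. Proof of Theorem 3

**Upper bound.** Put $T=\Lambda\sqrt{\delta/(U\varepsilon)}$ and $b=\Lambda\delta/U$. With the sum over all entrants, define

$$f(x)=vx-s-\frac1U\sum_k\alpha_k\lambda_k\min\{x,q_k\}\qquad(x\ge0).$$

This function is convex, $f(0)\le0$, and $f\le v$ on $[0,1]$. Its slope is always at least $v-\Lambda/U$. At the quality of a GAA entrant $i$, the slope jumps by at least $\lambda_i/U$.

Write $f_i=f(q_i)$. Since $0\le\min\{q_i,q_k\}-\Pr(E_i\cap E_k)\le\delta$, the equation $u_i=s$ gives

$$f_i\le p_i\le f_i+b\tag{9}$$

for each GAA entrant. In particular $f_i>-b$.

Call a GAA entrant *heavy* if $4\delta\lambda_i^2>U\varepsilon$, and *light* otherwise. Since the loads sum to at most $\Lambda$, there are at most $2T$ heavy firms.

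A light firm has $2\delta\lambda_i/U\le\varepsilon/(2\lambda_i)\le p_i/2$. Also $\Pr(E_i\triangle E_k)\le|q_i-q_k|+2\delta$. So (2) gives, for light $i$ and any other GAA entrant $k$,

$$p_i\le2\lambda_i|q_i-q_k|/U.\tag{10}$$

Thus light firms have distinct qualities.

Call a light firm *rising* if the left derivative of $f$ at $q_i$ is nonnegative, and *falling* if the right derivative is nonpositive. By convexity, at most one light firm is neither. Suppose $i$ is rising and $q_k>q_i$, or $i$ is falling and $q_k<q_i$, where $k$ is a GAA entrant. The jump in slope at $q_i$ and (10) give

$$f_k-f_i\ge\lambda_i|q_k-q_i|/U\ge p_i/2.\tag{11}$$

Divide the rising and falling firms into three groups:

1. falling firms, which have $f_i\le f(0)\le0$;
2. rising firms with $f_i\le b$;
3. rising firms with $f_i>b$.

Suppose group 1 or group 2 has $m\ge2$ members. All their values $f_i$ lie in $[-b,b]$. Summing (11) over consecutive members gives $\sum_i\varepsilon/(2\lambda_i)\le2b$, where the sum has $m-1$ terms. By the Cauchy–Schwarz inequality,

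$$(m-1)^2\le\Big(\sum_i\lambda_i\Big)\Big(\sum_i\frac1{\lambda_i}\Big)\le\frac{4\Lambda b}\varepsilon=4T^2.$$

So each of these two groups has at most $1+2T$ members.

In group 3, (9) gives $f_i\ge p_i/2\ge\varepsilon/(2\Lambda)$. By (9) and (11), $f$ grows by a factor of at least $3/2$ from each member to the next. The group therefore has at most $1+\log_{3/2}(2v\Lambda/\varepsilon)$ members.

If $\Lambda<vU$, we can bound group 3 differently. Let $k$ and $i$ be consecutive members with $q_k<q_i$. Then

$$p_i\ge f_i\ge f_i-f_k\ge(v-\Lambda/U)(q_i-q_k).$$

By (10), $\lambda_i\ge(vU-\Lambda)/2$. The group thus has at most $1+2\Lambda/(vU-\Lambda)$ members.

Adding the heavy firms, the possible exceptional firm and the three groups proves both upper bounds.

**Lower bound.** For $0<\delta\le\frac12$, independent ESCs of quality $1-\delta$ form a $\delta$-degraded menu. By (8), $\mu\ge\delta/(2U)$. Lemmas 2 and 3 then support every $n\ge2$ with

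$$n+1\le\min\{\Lambda,vU\}\sqrt{\delta/(2U\varepsilon)}.$$

For small $\varepsilon$, a monopolist shows that $N_\delta\ge1$. Hence $N_\delta=\Omega(1+\sqrt{\delta/\varepsilon})$, uniformly in $\delta$. If $\Lambda\ge vU$, Theorem 1 also gives $N_\delta\ge N_{\rm deg}=\Omega(\log(1/\varepsilon))$. The larger of two lower bounds is at least half their sum, which completes the proof. ∎

### D. Proof of Theorem 4

Constants in this proof may also depend on $d$ and on the law of $\varrho$.

**Upper bound.** The event $E_x\triangle E_{x'}$ requires $|\operatorname{dist}(x,Z)-\varrho|\le\operatorname{dist}(x,x')$. Its probability is therefore $O(\operatorname{dist}(x,x'))$.

Among $n\ge4$ GAA entrants, at least $n/2$ have $\lambda_i\le2\Lambda/n$. By comparing volumes, two of these use sites at distance $O(n^{-1/d})$. For this pair, (2) gives

$$\varepsilon\le\lambda_i^2\Pr(E_i\triangle E_k)/U=O(n^{-2-1/d}).$$

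**Lower bound.** Take the $n=m^d$ sites of the grid with spacing $1/m$. Let $C(x)$ be the probability that both $0$ and $x$ are within distance $\varrho$ of $Z$. Then

$$UM_{xx'}=1-2C(0)+C(x-x').$$

This matrix is invariant under grid translations. Since $\varrho\le\frac14$, we have $C(0)\le\frac12$. Hence $U\mu$ is at least the smallest eigenvalue of the matrix $(C(x-x'))$.

The function $C$ is an average of autocorrelations of balls. Its Fourier coefficients are therefore nonnegative and, by Parseval's identity, summable. The characters of the grid diagonalize $(C(x-x'))$, and the eigenvalues are

$$n\sum_{k\equiv\ell\ (\mathrm{mod}\ m)}\widehat C(k),\qquad\ell\in\{0,\dots,m-1\}^d.\tag{12}$$

We use two classical formulas [14, Ch. IV], in which $\mathcal J_\nu$ is the Bessel function. The indicator of a ball of radius $\varrho$ has Fourier transform $(\varrho/|k|)^{d/2}\mathcal J_{d/2}(2\pi\varrho|k|)$. Also, as $t\to\infty$,

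$$\mathcal J_\nu(t)=\sqrt{2/(\pi t)}\,\cos(t-\nu\pi/2-\pi/4)+O(t^{-3/2}).$$

Averaging over the radius removes the oscillation, a device from discrepancy theory [15]. Precisely,

$$|k|^{d+1}\widehat C(k)=\frac1{2\pi^2}\,\mathbb E\Big[\varrho^{d-1}\big(1+\sin(4\pi\varrho|k|-d\pi/2)\big)\Big]+O(1/|k|).$$

By the Riemann–Lebesgue lemma, this tends to $\mathbb E[\varrho^{d-1}]/(2\pi^2)>0$ as $|k|\to\infty$.

Every residue class modulo $m$ contains some $k\in[m,2m)^d$, and this $k$ has $m\le|k|\le2m\sqrt d$. Keeping only that term in (12) gives $\mu=\Omega(m^d\cdot m^{-d-1})=\Omega(1/m)$ for large $m$. In particular, the indicators are linearly independent.

By Lemma 3, every revenue is at least $c\,m^{-2d-1}$ for a constant $c>0$. Choose the largest $m$ for which this is at least $\varepsilon$, and apply Lemma 2. Then $n=m^d=\Omega(\varepsilon^{-d/(2d+1)})$. ∎

### E. Proof of Theorem 5

First let $0<\alpha<1$. Take independent ESCs $0,1,\dots,n$ of quality $q$. ESC $0$ has fee $\varepsilon$ and the others have fee $2\varepsilon$. The PA firm, indexed by $0$, uses ESC $0$, and GAA firm $i$ uses ESC $i$.

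*Third stage.* Write $p_i=qP_i/U$, $S=\sum_{i\ge1}\lambda_i$ and $\beta=\alpha^2+(1-\alpha)^2U/L>0$. Then

$$\frac Uqu_0=vU-\beta\lambda_0-\alpha qS-P_0,\qquad\frac Uqu_i=vU-\alpha q\lambda_0-qS-(1-q)\lambda_i-P_i.$$

Put $t=1/n$, $A=q(1-\alpha)+(1-q)t$ and $B=\beta-\alpha q$. Let $\bar P$ be the mean of $P_1,\dots,P_n$. Equating the user payoffs and setting $\lambda_0+S=\Lambda$ gives

$$\lambda_0=\frac{A\Lambda+\bar P-P_0}{A+B},\qquad\lambda_i=t(\Lambda-\lambda_0)-\frac{P_i-\bar P}{1-q}.\tag{13}$$

This is the Wardrop equilibrium whenever the loads and the common payoff are nonnegative.

*Second stage.* In (13), a GAA firm's load falls with its own $P_i$ at the rate

$$\sigma=\frac{t^2}{A+B}+\frac{1-t}{1-q}.$$

With $\tau=t/\sigma$, the first-order conditions are solved by

$$\lambda_0=\ell:=\frac{\Lambda(A+\tau)}{2(A+B)+\tau},\qquad P_0=(A+B)\ell,\qquad P_i=\tau(\Lambda-\ell).\tag{14}$$

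The PA firm's revenue is $q\psi/U$, where $\psi=(A+B)\ell^2$. Each GAA firm's revenue is $qt^2(\Lambda-\ell)^2/(U\sigma)$.

These expressions are smooth in $(q,t)$ near $(0,0)$. At that point $A=\tau=\ell=0$, $B=\beta$ and $\sigma=1$, so the gradient of $\psi$ vanishes there. We can therefore fix $q>0$ such that, for all sufficiently small $t\ge0$,

$$B>0,\quad q\Lambda\le\frac{vU}2,\quad\ell\le\frac\Lambda4,\quad\frac{(\Lambda-\ell)^2}\sigma\ge\frac{\Lambda^2}2,\quad\Big|\frac{\partial\psi}{\partial t}\Big|\le\frac{\Lambda^2}{16}.\tag{15}$$

With this $q$ fixed and $n\to\infty$, both $\ell$ and the PA revenue have positive limits, because $q(1-\alpha)>0$. The GAA loads and prices are $\Theta(1/n)$.

Consider a deviation by one firm to a price between zero and twice its price in (14).

- If the PA firm deviates, (13) keeps $\lambda_0$ in $[0,2\ell]$, so all GAA loads stay positive.
- If a GAA firm deviates, its own load stays between zero and twice its original value. Every other load changes by $O(n^{-2})$ and stays positive.

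In both cases the common user payoff is at least $(q/U)(vU-q\Lambda-O(1/n))>0$. So (13) is valid for large $n$. At twice its original price the deviator has no users, and higher prices attract none. On the remaining range its revenue is a concave quadratic, maximized at (14). Thus (14) is a price equilibrium.

*A GAA firm on the PA firm's ESC.* Add such a firm, charging zero. At zero load, it offers users $(q/U)(vU-\alpha\lambda_0-qS)$. This is below the common payoff by

$$\frac qU\big((1-q)\alpha\lambda_0-O(1/n)\big),$$

uniformly over the deviations above. Hence there is a constant $c_1$ such that the extra firm has no users whenever (13) gives $\lambda_0\ge c_1/n$. This covers the prices (14) and all GAA deviations.

It also covers PA deviations up to the price at which $\lambda_0=c_1/n$. An SA's load is nonincreasing in its own price, by the convexity of $V$ in Lemma 1. So higher prices earn the PA firm at most $vc_1/n$, which is less than its revenue at (14) for large $n$. Therefore (14) remains an equilibrium, and the extra firm earns nothing at any price.

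*First stage.* Let $n$ be the largest integer with $\varepsilon\le q\Lambda^2/(4Un^2)$. Then $n=\Theta(\varepsilon^{-1/2})$. By (15), every GAA revenue is at least $2\varepsilon$. The PA revenue exceeds $2\varepsilon$ for small $\varepsilon$. So no entrant gains by leaving.

A GAA firm that enters at, or moves to, another GAA firm's ESC earns nothing by Lemma 2(i). If it chooses ESC $0$, it earns nothing by the preceding step, applied with $n$ or $n-1$ other GAA firms.

If the PA firm moves to an ESC $j\ge1$, the resulting subgame has $n-1$ GAA firms on their own ESCs and one on the PA firm's ESC. We use the equilibrium of the preceding step there. By (15) and the maximality of $n$, the PA revenue rises by at most

$$\frac{q\Lambda^2}{16U\,n(n-1)}\le\frac{q\Lambda^2}{4U(n+1)^2}<\varepsilon\qquad(n\ge3).$$

Its fee rises by $\varepsilon$, so the move is unprofitable. Lemma 2(i) supplies equilibria in all remaining subgames.

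If $\alpha=0$, remove ESC $0$ and let the PA firm use any of the others. The matrix $M$ does not depend on its choice, and (13)–(15) and the second-stage argument apply unchanged. Every ESC is then occupied by a GAA firm, so Lemma 2(i) deters all GAA deviations. ∎
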